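# A Capacity Criterion for Frequentist Consistency of Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which combinations of a divergence and a variational family make Generalized Variational Inference (GVI) consistent for every bounded loss. Let $N_\delta(t)$ be the largest number of disjoint sets that can each receive mass $\delta$ from some member of the family within divergence $t$ of the prior. Consistency holds for all well-posed problems with bounded loss if and only if $\log N_\delta(t)=o(t)$ for every $\delta$. The divergence is arbitrary and the parameter space may be infinite-dimensional. Under the criterion, convergence is almost sure and extends to many unbounded losses and to $\beta$-mixing data, even where empirical risk minimization fails. Companion characterizations treat continuous losses and heavy-tailed losses. The generic consistency theorem of Knoblauch (2019), which has no such condition, is shown to be false as stated. With a normal prior, the $\chi^2$ and Fisher divergences meet the criterion for every family, while the Kullback–Leibler and Rényi divergences violate it even for the mean field normal family.

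## 1 Introduction

A prior $\pi$, a loss $\ell$ and observations $x_1,\dots,x_n$ define the generalized Bayesian posterior
$$q(d\theta)\propto\exp\Big\{-\sum_{i=1}^n\ell(\theta,x_i)\Big\}\,\pi(d\theta),$$
see [4]. A basic frequentist requirement is that this measure concentrate at the minimizer $\theta^*$ of the expected loss. Sufficient conditions are known in great generality, both for the posterior itself [10, 14, 16] and for its variational approximations [2, 18, 22].

Generalized Variational Inference (GVI) [13] minimizes the expected empirical loss plus an arbitrary divergence $D$ from the prior, over an arbitrary family $\mathcal Q$. Knoblauch [12, Theorem 1] asserts that the result is consistent for essentially every $D$ and $\mathcal Q$, with no uniform law of large numbers. Section 6.1 gives a counterexample.

The closest later work is by Mildner, Giampouras and Damoulas [15]. On Polish spaces, they obtain consistency and rates for bounded divergences, and consistency for unbounded ones. Their Theorems 2 and 7 assume that the empirical loss eventually exceeds the optimal expected loss *uniformly* on each set of suboptimal parameters. That hypothesis already makes the unpenalized empirical minimizer consistent. It leaves open when the divergence itself prevents overfitting.

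Partial answers exist for particular divergences. Grünwald and Langford [9] showed that Bayes and minimum description length can overfit forever in classification. Zhu, Ohannessian and Srebro [23] quantified this effect as a function of the weight on a Kullback–Leibler (KL) penalty. Alquier and Guedj [1] proved upper bounds for heavy-tailed losses using $f$-divergences, and Esposito, Gastpar and Issa [6] bounded generalization errors by Sibson's information.

The current paper gives necessary and sufficient conditions for arbitrary $D$ and for any $\mathcal Q$ that can approximate point masses.

* Theorem 1 replaces the generic theorem of [12]. It requires a uniform law of large numbers only where $(D,\mathcal Q)$ has too much capacity.
* Theorem 2 characterizes the pairs $(D,\mathcal Q)$ that are consistent for all bounded losses, and those that are consistent for all bounded continuous losses.
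* Theorem 3 gives a characterization for losses with $p>1$ moments, through a Rényi radius.
* Theorem 4 shows that no pair is always consistent under first moments alone, or under ergodicity alone.

Section 2 recalls GVI and outlines the argument. Sections 3 and 4 contain notation and assumptions. Section 5 states the results with proof sketches, and Section 6 works out examples. Complete proofs are in the Appendix.

## 2 Generalized Variational Inference (GVI)

### 2.1 Methods and problems

Let the observations have marginal law $\mu$, and write
$$L_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i),\qquad L(\theta)=\mathbb E_\mu\,\ell(\theta,x),\qquad q(h)=\int h\,dq .$$
With $D(q)$ short for $D(q\|\pi)$, the GVI objective is
$$F_n(q)=q(L_n)+\tfrac1nD(q),\qquad q\in\mathcal Q .$$
The pair $(D,\mathcal Q)$ is called a *method*. A loss together with a law for the data is called a *problem*.

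**Definition 1.** *GVI posteriors* are random measures $q_n\in\mathcal Q$ with $F_n(q_n)\le\inf_{\mathcal Q}F_n+\eta_n$ whenever the infimum is finite, for some constants $\eta_n\to0$. A method is *strongly consistent* on a problem if every such sequence converges weakly to $\delta_{\theta^*}$ almost surely. It is *weakly consistent* if this convergence holds in probability.

### 2.2 Characterizing GVI consistency: an overview

For a bounded loss, comparison with any fixed $q$ shows that $D(q_n)=O(n)$. The question is therefore how much freedom a divergence budget of order $n$ provides. The argument has three steps.

1. If measures within the budget can load only $N$ disjoint sets, then one measure of mass $2N$ approximately dominates all of them.
2. At a fixed $\theta$, the empirical loss misleads with exponentially small probability. If $N=e^{o(n)}$, the dominating measure gives the misleading parameters negligible mass.
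3. If $N\ge e^{cn}$, attach independent noise to the $N$ sets. One of them is lucky on every observation, and the objective rewards moving there.

## 3 Preliminaries

The space $\Theta$ is a complete separable metric space with at least two points, and the sample space $\mathcal X$ is standard Borel. Losses are jointly measurable, and each $\ell(\theta,\cdot)$ is $\mu$-integrable. By convention $q(h)=\infty$ if $q(h_+)=\infty$. If $q_n$ is not measurable, probability means outer probability.

The map $D$ may be any function with values in $[0,\infty]$. Measures with $D(q)=\infty$ are deleted from $\mathcal Q$, and
$$\mathcal Q_t=\{q\in\mathcal Q:D(q)\le t\}.$$

**Definition 2 (Capacity).** Let $S\subseteq\Theta$ be Borel, let $\mathcal G$ be a $\sigma$-field on $S$ consisting of Borel sets, and let $\delta\in(0,1)$. Let $N_\delta(t;\mathcal G)$ be the supremum of all $N$ for which there are disjoint $A_1,\dots,A_N\in\mathcal G$ and $q^1,\dots,q^N\in\mathcal Q_t$ with $q^j(A_j)\ge\delta$. The *capacity* is
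$$\kappa_\delta(\mathcal G)=\limsup_{t\to\infty}\frac{\log(1+N_\delta(t;\mathcal G))}{t}.$$
When $\mathcal G$ contains all Borel subsets of $S$, these are written $N_\delta(t;S)$ and $\kappa_\delta(S)$.

The $q^j$ and $A_j$ can be read as codewords and decoding regions, which makes $\kappa_\delta$ an analogue of capacity per unit cost [21].

For $\alpha>1$, put
$$H_\alpha(t)=\inf_\rho\sup_{q\in\mathcal Q_t}\int\Big(\frac{dq}{d\rho}\Big)^\alpha d\rho .$$
Here $\rho$ ranges over probability measures, and the integral is infinite unless $q\ll\rho$. The Rényi radius of any set of probability measures equals its Rényi capacity [17, Theorem 1]. In the present notation,
$$H_\alpha(t)^{1/\alpha}=\sup\int\Big(\sum_jw_jf_j^\alpha\Big)^{1/\alpha}d\lambda. \tag{1}$$
The supremum is over finite probability vectors $w$ and measures $q^j\in\mathcal Q_t$, with densities $f_j$ relative to $\lambda=\sum_jq^j$.

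## 4 Assumptions

The first assumption corresponds to Assumptions 2 and 4 of [12]. It is needed only for converse statements and for latent variables.

**Assumption 1.** Every point mass on $\Theta$ is a weak limit of members of $\mathcal Q$.

The second says that the target is identified and that the family can reach it.

**Assumption 2.** There is $\theta^*$ such that, with $V_r=\{\theta:\operatorname{dist}(\theta,\theta^*)\ge r\}$,
$$\inf_{V_r}L>L(\theta^*)\ \text{ for all } r>0,\qquad \inf_{q\in\mathcal Q}q(L)=L(\theta^*).$$

**Remark 1.** For bounded continuous $L$, the last equality follows from Assumption 1. In particular, Assumption 2 then holds for $L_0(\theta)=\min\{1,\operatorname{dist}(\theta,\theta^*)\}$, the expected loss used in the general lower bounds.

Next, write $\xi(\theta,x)=\ell(\theta,x)-\ell(\theta^*,x)$ and $L^K(\theta)=\mathbb E_\mu\min\{\xi(\theta,x),K\}$.

**Assumption 3.** There is an integrable $b\ge0$ with $\xi(\theta,x)\ge-b(x)$. Moreover,
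$$\lim_{K\to\infty}\inf_\Theta L^K=0,\qquad \lim_{K\to\infty}\inf_{V_r}L^K>0\ \text{ for all } r>0.$$

**Remark 2.** The limits say that bad parameters are not exposed only by ever rarer observations, much like the witness condition of [10]. They follow from Assumption 2 if the functions $\xi_+(\theta,\cdot)$ are uniformly integrable. For bounded losses, Assumption 3 thus adds nothing to Assumption 2.

**Assumption 4.** The sequence $(x_i)_{i\in\mathbb Z}$ is stationary and ergodic, and
$$\beta(m)=\mathbb E\,\big\|\mathbb P(x_m\in\cdot\mid x_i,\ i\le0)-\mu\big\|_{TV}\to0 .$$

**Remark 3.** This covers i.i.d. data and all stationary $\beta$-mixing sequences, however slowly they mix.

The last assumption links the method to the problem. Let $\xi_K$ be $\xi$ clipped to $[-K,K]$, and write $\Delta_ng(\theta)=\frac1n\sum_{i\le n}g(\theta,x_i)-\mathbb E_\mu g(\theta,x)$.

**Assumption 5.** For every $K\in\mathbb N$ and $\delta\in(0,1)$, there are $S$ and $\mathcal G$ as in Definition 2 such that:

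1. $\Delta_n\xi_K\to0$ uniformly on $\Theta\setminus S$, almost surely;
2. some $\mathcal G\otimes\mathcal B(\mathcal X)$-measurable $g:S\times\mathcal X\to[-K,K]$ satisfies $|\xi_K(\theta,x)-g(\theta,x)|\le e(x)$, where $\mathbb E_\mu e\le\delta$;
3. $\kappa_\delta(\mathcal G)\le\delta$.

**Remark 4.** With $S=\emptyset$ this is a uniform law of large numbers, and the method is unrestricted. With $S=\Theta$ and $\mathcal G$ the Borel sets, parts 1 and 2 are automatic, and the problem is unrestricted.

## 5 Main Results

Full proofs of the statements in this section are in Appendix A.

**Theorem 1 (Generic GVI consistency).** Under Assumptions 2–5, the method is strongly consistent.

*Proof sketch.* A greedy construction turns the packing bound into a dominating measure (Lemma 1). Coupling and Hoeffding's inequality then give a law of large numbers that is uniform over $\mathcal Q_{Cn}$ (Lemmas 2 and 3). The posteriors eventually lie in this set. ∎

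The next theorem is the central result: the capacity condition is exact.

**Theorem 2 (Characterization of consistent methods).** Under Assumption 1, the following are equivalent.

* (a) $\kappa_\delta(\Theta)=0$ for every $\delta\in(0,1)$.
* (b) The method is strongly consistent on every problem satisfying Assumptions 2–4.
* (c) The method is weakly consistent on every problem with i.i.d. data and bounded loss that satisfies Assumption 2.

For $\Theta=\mathbb R^d$, the equivalence also holds when (b) and (c) are restricted to losses continuous in $\theta$ and (a) is replaced by

* (a′) $\lim_{R\to\infty}\kappa_\delta(\{|\theta|>R\})=0$ for every $\delta\in(0,1)$.

The implications from (a) and (a′) do not need Assumption 1.

*Proof sketch.* Sufficiency follows from Theorem 1. If the capacity is positive, exponentially large packings exist at infinitely many budgets. They can be made mutually disjoint, so that a single loss exploits all of them (Lemma 4). ∎

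For heavy-tailed losses, one observation can dominate the objective. The admissible growth then becomes polynomial.

**Theorem 3 (GVI consistency under heavy tails).** Let $1<p<\infty$ and $\alpha=p/(p-1)$. Let $\mathcal M_p$ be the class of i.i.d. problems that satisfy Assumption 2 and for which $\{|\ell(\theta,\cdot)-L(\theta)|^p:\theta\in\Theta\}$ is uniformly integrable. Under Assumption 1, the following are equivalent.

* (a) $H_\alpha(t)=O(t)$ as $t\to\infty$.
* (b) On every problem in $\mathcal M_p$, the method is weakly consistent and $\inf_{\mathcal Q}F_n\to L(\theta^*)$ in probability.

Moreover, weak consistency on all of $\mathcal M_p$ by itself forces $N_\delta(t;\Theta)=O(t^{p-1})$ for every $\delta$. The implication from (a) to (b) does not need Assumption 1.

*Proof sketch.* Sufficiency combines a tail moment bound (Lemma 5) with Hölder's inequality on each $\mathcal Q_{2^jn}$. For necessity, optimal weights in (1) define rare observations that dominate the objective (Lemma 6). ∎

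Neither the tail conditions nor the mixing condition can be removed by choosing a stronger divergence.

**Theorem 4 (Limits of GVI consistency).** Let $\Theta=\mathbb R^d$. Every method satisfying Assumption 1 fails to be weakly consistent on some problem of each of the following kinds, with Assumption 2 in force and a loss continuous in $\theta$:

* (a) the data are i.i.d., $\ell$ is bounded below, and $\sup_\theta\mathbb E_\mu|\ell(\theta,x)|<\infty$;
* (b) the data are stationary and ergodic, and $\ell$ is bounded.

For $f$-divergences, the criteria reduce to growth conditions.

**Corollary 1 ($f$-divergences).** Let $D$ be the $f$-divergence of a convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$.

1. If $f(u)/(u\log u)\to\infty$ as $u\to\infty$, then Theorem 2(b) holds for every prior and family.
2. If $\liminf_{u\to\infty}f(u)/u^{p/(p-1)}>0$, then Theorem 3(b) holds for every prior and family.

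If $\pi$ is nonatomic with full support and $\mathcal Q$ is unrestricted, each growth condition is also necessary for weak consistency on the corresponding class of problems.

The KL divergence just misses the first condition. Theorem 1 still applies to it under a weak smoothness requirement, whose order is sharp.

**Corollary 2 (KL penalties).** Let $\Theta=\mathbb R^d$, $\pi=N(0,I)$ and $D\ge c\,\mathrm{KL}(\cdot\|\pi)$ for some $c>0$. Let $\Lambda_R(x)$ be the Lipschitz constant of $\ell(\cdot,x)$ on $\{|\theta|\le R\}$. If Assumptions 2–4 hold and $\log(1+\Lambda_R(x))=o(R^2)$ for each $x$, then the method is strongly consistent, whatever the family.

Conversely, for each $a>0$, mean field normal GVI with $D=\mathrm{KL}$ fails to be weakly consistent on some i.i.d. problem that satisfies Assumption 2 and has a bounded loss with $\sup_x\Lambda_R(x)=O(e^{aR^2})$.

Lastly, suppose each observation has a latent variable in a finite set $\mathcal Z$. As in [12], the objective is
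$$F_n(q,q^z)=q\Big(\frac1n\sum_{i=1}^n\mathbb E_{q^z}\,\ell(\cdot,x_i,z_i)\Big)+\frac1nD(q),$$
where $q^z$ ranges over a family of laws on $\mathcal Z^n$ whose closure contains all point masses.

**Corollary 3 (Latent variables).** Let $\ell$ be bounded and continuous in $\theta$, and let Assumptions 1 and 4 hold. Suppose the profile loss $\ell^\circ(\theta,x)=\min_z\ell(\theta,x,z)$ satisfies Assumptions 2 and 5. Then the $\theta$-components of approximate minimizers converge almost surely to the point mass at the minimizer of $\mathbb E_\mu\ell^\circ(\theta,x)$.

This minimizer need not be the parameter that generated the data, as is known for classification likelihoods [5].

## 6 Examples

The claims of this section are proved in Appendix B.

### 6.1 A counterexample to the earlier generic theorem

Let $\Theta=\mathbb R$, $\pi=N(0,1)$ and $D=\mathrm{KL}$, and let $\mathcal Q$ be the normal family. The data are i.i.d. with $\mathbb P(x=k)=2^{-k}$ for $k\ge1$. Fix a continuous $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$, and set
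$$\ell(\theta,x)=\theta^2+(1+\theta^2)\sum_{k\ge1}\varphi(\theta-3k)\big(2^k\mathbf 1\{x=k\}-1\big).$$

**Proposition 1.** This example satisfies Assumptions 1–5, 6(B) and 7 of [12] with $\theta^*=0$. Nevertheless, $q_n((-\infty,2])\to0$ almost surely.

Theorems 1 and 2 and Corollary 1 of [12] are therefore false as stated. The gap is in Lemma 5 there. With $e_n(q)=q(L_n-L)$ and $\bar q_n$ the minimizer of $q(L)+D(q)/n$, its proof establishes $e_n(q_n)\le e_n(\bar q_n)$ but then uses $|e_n(q_n)|\le|e_n(\bar q_n)|$. Under overfitting, $e_n(q_n)$ is large and negative.

### 6.2 Standard divergences

The next result classifies the six divergences used in the experiments of [12].

**Proposition 2.** Let $\Theta=\mathbb R^d$ and $\pi=N(0,I)$. In the table, "yes" means that condition (a) of Theorem 2 holds, and "no" means that even (a′) fails.

| Divergence | Mean field normals | Mixtures of two mean field normals |
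|---|---|---|
| KL; Rényi of any positive order; $\alpha$-divergence with $0<\alpha<1$ | no | no |
| Reverse KL; Jeffreys | yes | no |
| $\alpha$-divergence with $\alpha>1$; Fisher | yes | yes |

In the last row, (a) holds for every family.

The middle row shows that enlarging a variational family can destroy consistency. The base family strategy of [12] is thus unavailable under the present assumptions.

## 7 Discussion

Whether a GVI method protects against overfitting depends on the divergence and the family jointly. For bounded losses, the growth of one packing number decides the matter.

The converse statements concern guarantees over a class of problems. A method of positive capacity can still be consistent on a given problem, as Corollary 2 shows. The results are for additive losses and give no rates, so they do not replace the rate statements of [14, 15]. For general methods under heavy tails, the equivalence in Theorem 3 includes convergence of the optimal value. Corollary 1 removes this qualification for unrestricted $f$-divergence posteriors, but an exact general criterion for the posterior alone remains open.

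## A Details & Proofs

### A.1 From packing to a uniform law of large numbers

The first lemma uses a greedy selection in the spirit of Feinstein's [7].

**Lemma 1 (Packing and domination).**

1. If a finite measure $\nu$ satisfies $q(A)\le\nu(A)+\delta$ for all $q\in\mathcal Q_t$ and $A\in\mathcal G$, then $N_{2\delta}(t;\mathcal G)\le\nu(S)/\delta$.
2. If $N=N_\delta(t;\mathcal G)<\infty$, there is a measure $\nu$ on $\mathcal G$ with $\nu(S)\le2N$ and $q(A)\le\nu(A)+2\delta$ for all $q\in\mathcal Q_t$ and $A\in\mathcal G$.

*Proof.* In part 1, each set of a packing has $\nu$-mass at least $\delta$.

For part 2, restrict all measures to $\mathcal G$ and put $\nu_0=0$. If some $q^{m+1}\in\mathcal Q_t$ and $A\in\mathcal G$ satisfy $q^{m+1}(A)>\nu_m(A)+2\delta$, let $\nu_{m+1}=\nu_m\vee q^{m+1}$, the measure whose density is the maximum of the two densities. Each step adds mass at least $2\delta$.

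After $m\ge1$ steps, partition $S$ into $A_1,\dots,A_m\in\mathcal G$ according to which $q^j$ has the largest density. Then $\nu_m(S)=\sum_jq^j(A_j)$, and at most $N$ terms of this sum reach $\delta$. Hence
$$2\delta m\le\nu_m(S)\le N+\delta m .$$
The procedure therefore stops at some $m\le N/\delta$, and $\nu=\nu_m$ has mass at most $2N$. ∎

The next lemma is a version of Berbee's coupling [3]. That uniform laws transfer to $\beta$-mixing data without a rate condition was observed in [19].

**Lemma 2 (Coupling).** Let Assumption 4 hold and fix $m$. On an enlarged probability space there are $y_1,y_2,\dots$ that are i.i.d. with law $\mu$ along each residue class modulo $m$, and
$$\frac1n\sum_{i\le n}\mathbf 1\{y_i\ne x_i\}\to\beta(m)\quad\text{almost surely.}$$

*Proof.* Let $P_i$ be a stationary version of the conditional law of $x_i$ given $(x_j)_{j\le i-m}$, and put $T_i=\|P_i-\mu\|_{TV}$. Use i.i.d. uniform variables $u_i$, independent of the data, to define $y_i$ as follows. With probability $\frac{d(P_i\wedge\mu)}{dP_i}(x_i)$, set $y_i=x_i$. Otherwise draw $y_i$ from $(\mu-P_i)_+/T_i$. These operations can be made jointly measurable because $\mathcal X$ is standard Borel.

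Let $\mathcal F_i=\sigma(x_j,u_j:j\le i)$. Then $y_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_{i-m}$, it has law $\mu$ and differs from $x_i$ with probability $T_i$. This proves the first claim.

Along each residue class, the variables $\mathbf 1\{y_i\ne x_i\}-T_i$ are bounded martingale differences, so their averages vanish almost surely. The averages of $T_i$ tend to $\beta(m)$ by the ergodic theorem. ∎

**Lemma 3 (Uniform law over sublevel sets).** Let Assumption 4 hold, and let $g:S\times\mathcal X\to[0,1]$ be $\mathcal G\otimes\mathcal B(\mathcal X)$-measurable. For all $C>0$, $m\in\mathbb N$ and $\delta\in(0,1)$, almost surely,
$$\limsup_n\sup_{q\in\mathcal Q_{Cn}}\int_S|\Delta_ng|\,dq\le2\delta+\beta(m)+\sqrt{mC\kappa_\delta(\mathcal G)/2}.$$

*Proof.* Assume $\kappa_\delta(\mathcal G)<\infty$ and take $\varepsilon>0$ with $2\varepsilon^2/m>C\kappa_\delta(\mathcal G)$. Define $\Delta_n'g$ like $\Delta_ng$, with $y_i$ in place of $x_i$. By Lemma 2,
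$$\limsup_n\sup_S|\Delta_ng-\Delta'_ng|\le\beta(m).$$

Let $B_n=\{\theta\in S:|\Delta'_ng(\theta)|>\varepsilon\}$, a random member of $\mathcal G$. For large $n$, let $\nu_n$ be the nonrandom measure given by Lemma 1(2) at $t=Cn$. Hoeffding's inequality [11] on each residue class and Tonelli's theorem give
$$\mathbb E\,\nu_n(B_n)\le2N_\delta(Cn;\mathcal G)\cdot2m\,e^{-2\lfloor n/m\rfloor\varepsilon^2}.$$
The right side decays exponentially, so $\nu_n(B_n)\to0$ almost surely. For every $q\in\mathcal Q_{Cn}$,
$$\int_S|\Delta'_ng|\,dq\le\varepsilon+q(B_n)\le\varepsilon+2\delta+\nu_n(B_n).$$
Now let $\varepsilon$ decrease to its lower bound along a sequence. The conclusion involves only the $x_i$, so by Fubini's theorem it holds on the original space. ∎

### A.2 Proof of Theorem 1

Fix $q\in\mathcal Q$ with $q(L)<\infty$. Since $\xi\ge-b$, the function $x\mapsto q(\xi(\cdot,x))$ is integrable with mean $q(L)-L(\theta^*)$. By the ergodic theorem, $F_n(q)-L_n(\theta^*)$ converges almost surely to this mean. Assumption 2 provides a sequence of such $q$ whose means tend to zero. Hence, almost surely,
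$$\limsup_n\Big\{q_n\big(L_n-L_n(\theta^*)\big)+\tfrac1nD(q_n)\Big\}\le0. \tag{2}$$
The rest of the proof uses no other property of $q_n$.

From (2) and $\xi\ge-b$, eventually $q_n\in\mathcal Q_{Cn}$ with $C=1+\mathbb E_\mu b$. Fix $K$. Assumption 5 and Lemma 3, applied to $(g+K)/(2K)$, give
$$\limsup_nq_n(|\Delta_n\xi_K|)\le2\delta+2K\big(2\delta+\beta(m)+\sqrt{mC\delta/2}\big).$$
Let $\delta\to0$ along a sequence, and then $m\to\infty$. This shows that $q_n(|\Delta_n\xi_K|)\to0$ almost surely.

Now $\xi\ge\xi_K-(b-K)_+$ and $\mathbb E_\mu\xi_K\ge L^K$. So (2) yields
$$\limsup_nq_n(L^K)\le\mathbb E_\mu(b-K)_+ .$$
Fix $r>0$. By Assumption 3 there is $\gamma>0$ with $L^K\ge\gamma$ on $V_r$ for all large $K$. Also $\inf_\Theta L^K\le L^K(\theta^*)=0$. Therefore
$$\gamma\limsup_nq_n(V_r)\le\mathbb E_\mu(b-K)_+-\inf_\Theta L^K .$$
The right side tends to zero as $K\to\infty$. Taking $r=1,\frac12,\frac13,\dots$ completes the proof. ∎

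### A.3 Proof of Theorem 2

Under (a), Assumption 5 holds with $S=\Theta$, the Borel sets, and $g=\xi_K$.

Under (a′), take instead $S=\{|\theta|>R\}$, with $R$ so large that $\kappa_\delta(S)\le\delta$. For a continuous loss, $\xi_K(\cdot,x_i)$ is a bounded stationary ergodic sequence in the separable Banach space of continuous functions on $\{|\theta|\le R\}$. The ergodic theorem in that space gives Assumption 5(1).

In both cases, Theorem 1 gives (b). Statement (b) implies (c) by Remarks 2 and 3.

The converse rests on the following lemma. The idea of giving many bad parameters independent errors comes from [9].

**Lemma 4 (Overfitting).** Let Assumption 1 hold, let $U$ be an open neighbourhood of $\theta^*$, and let $c,\delta>0$ and $t_k\to\infty$. Let $I$ be a disjoint union of finite sets $I_k$ with $|I_k|\ge e^{ct_k}$. Suppose that for each $j\in I_k$ there are a Borel function $\varphi_j\ge0$ and a measure $q^j\in\mathcal Q_{t_k}$ with $q^j(\varphi_j)\ge\delta$, and that $\sum_{j\in I}\varphi_j\le\mathbf 1_{\Theta\setminus U}$. Let the data be i.i.d. uniform on $\{-1,1\}^I$, and put
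$$\ell(\theta,x)=L_0(\theta)+M\sum_{j\in I}\varphi_j(\theta)\,x(j),\qquad M=\frac{2(3+1/c)}{\delta},\qquad n_k=\lceil ct_k\rceil .$$
Then $\ell$ is bounded, Assumption 2 holds, and $q_{n_k}(\Theta\setminus U)\ge1/M$ with probability tending to one.

*Proof.* Since $L=L_0$, Remark 1 gives Assumption 2. Write $n=n_k$, and let $\bar x(j)$ be the sample mean of coordinate $j$. Order $I_k$, and let $J$ be its first index with $\bar x(J)=-1$. Because $2^{-n}|I_k|\ge\frac12(e/2)^{ct_k}\to\infty$, this index exists with probability tending to one.

Given $J$, the sample of any other coordinate is either unconditioned or conditioned on an event of probability at least $\frac12$. So $\mathbb E[|\bar x(j)|\mid J]\le2/\sqrt n$ for $j\ne J$. Since $\sum_jq^J(\varphi_j)\le1$, Markov's inequality shows that $\sum_{j\ne J}q^J(\varphi_j)\bar x(j)\le\delta/2$ with probability tending to one. On that event,
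$$F_n(q^J)\le1-M\delta/2+1/c=-2 .$$
Every $q$ has $F_n(q)\ge-Mq(\Theta\setminus U)$. The claim follows once $\eta_n\le1$. ∎

**Suppose (a) fails.** Take disjoint open balls $U$ and $U'$. Since $q(A)\le q(A\setminus U)+q(A\setminus U')$,
$$N_{2\delta}(t;\Theta)\le N_\delta(t;\Theta\setminus U)+N_\delta(t;\Theta\setminus U'). \tag{3}$$
After relabelling the balls, $\kappa_\delta(\Theta\setminus U)>2c$ for some $\delta,c>0$. Let $\theta^*$ be the centre of $U$.

The packings are made disjoint by a thinning argument, as in Rosenthal's lemma [20]. At stage $k\ge1$, let $\lambda_k$ be the sum of the finitely many measures kept at earlier stages. Choose $t_k\ge k$ so that $N_k=\lceil e^{ct_k}\rceil$ satisfies
$$N_\delta(t_k;\Theta\setminus U)\ge N_k^2,\qquad \lambda_k(\Theta)/N_k\le\delta2^{-k}.$$
Split a packing of size $N_k^2$ into $N_k$ groups of size $N_k$. The union of the sets in some group has $\lambda_k$-mass at most $\delta2^{-k}$. Keep the sets and measures of that group.

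Finally, remove from each kept set all sets kept at later stages. This costs its measure at most $\delta/2$. The resulting sets are disjoint, and Lemma 4 applies to their indicators with $\delta/2$ in place of $\delta$. Hence (c) fails.

**Suppose (a′) fails.** By monotonicity, there are $\delta,c>0$ with $\kappa_\delta(\{|\theta|>R\})>c$ for all $R$. Let $\theta^*=0$, let $U$ be the open unit ball, and put $R_1=1$.

At stage $k$, choose $t_k\ge k$ and a finite packing of size at least $e^{ct_k}$ in $\{|\theta|>R_k\}$, with measures in $\mathcal Q_{t_k}$. By inner regularity, shrink its sets to compact sets of mass at least $\delta/2$. Choose continuous functions $\varphi_j:\Theta\to[0,1]$ that equal $1$ on these sets and have disjoint compact supports in $\{|\theta|>R_k\}$. Then take $R_{k+1}\ge R_k+1$ beyond all these supports.

The supports are locally finite, so the loss of Lemma 4 is continuous. Hence (c) fails for continuous losses. ∎

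### A.4 Proof of Theorem 3

The first step is a Fuk–Nagaev argument [8].

**Lemma 5.** For a problem in $\mathcal M_p$ and $\varepsilon>0$, the function $Y_n=(|L_n-L|-\varepsilon)_+$ satisfies $\sup_\theta\mathbb E\,Y_n(\theta)^p=o(n^{1-p})$.

*Proof.* Put $Z=\ell(\theta,x)-L(\theta)$, $S_n=n(L_n(\theta)-L(\theta))$, $u=\min\{p,2\}$ and $r=p/(u-1)$. Let $B=\sup_\theta\mathbb E|Z|^u<\infty$.

For $a>0$ and $v\le1$,
$$e^{av}\le1+av+e^a|v|^u .$$
This follows from the power series when $|v|\le1$, and from $e^{av}\le1$ when $v<-1$.

If $y^u>n$, apply it to $V=\min\{Z,y\}/y$ with $e^a=y^u/n$. As $\mathbb EV\le0$, this gives $\mathbb Ee^{aV}\le1+B/n$. Hence $\mathbb P(\sum_{i\le n}V_i>r)\le e^B(n/y^u)^r$, a bound that is trivial if $y^u\le n$. Taking $y=s/r$ and treating $-Z$ in the same way yields
$$\mathbb P(|S_n|>s)\le n\,\mathbb P(r|Z|>s)+2e^B(nr^u/s^u)^r .$$
Multiply by $ps^{p-1}$ and integrate over $s>\varepsilon n$. Since $ur=p+r$,
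$$\mathbb E(|S_n|-\varepsilon n)_+^p\le nr^p\,\mathbb E\big[|Z|^p\mathbf 1\{r|Z|>\varepsilon n\}\big]+O(1).$$
By uniform integrability, this is $o(n)$ uniformly in $\theta$. ∎

**(a) implies (b).** The change of measure is by Hölder's inequality, as in [1]. Fix $\varepsilon\in(0,1)$. For large $n$ and all $j\ge0$, choose $\rho_{n,j}$ with $\int(dq/d\rho_{n,j})^\alpha d\rho_{n,j}\le C2^jn$ for every $q\in\mathcal Q_{2^jn}$. Put
$$W_n=\sum_{j\ge0}2^{1-j}(C2^jn)^{1/\alpha}\,\|Y_n\|_{L^p(\rho_{n,j})}.$$
Lemma 5 and Jensen's inequality give $\mathbb E\|Y_n\|_{L^p(\rho_{n,j})}=o(n^{-1/\alpha})$ uniformly in $j$. So $\mathbb EW_n\to0$.

Given $q\in\mathcal Q$, let $j\ge0$ be minimal with $D(q)\le2^jn$. Then
$$q(Y_n)\le2^{j-1}W_n\le(1+D(q)/n)\,W_n .$$
On the event $\{W_n\le\varepsilon\}$, therefore,
$$q(L)-2\varepsilon\le F_n(q)\le q(L)+2\varepsilon+2D(q)/n\quad\text{for all }q\in\mathcal Q .$$
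As $\varepsilon$ is arbitrary, Assumption 2 shows that $\inf F_n$ and $q_n(L)$ both tend to $L(\theta^*)$ in probability. Markov's inequality then gives $q_n(V_r)\to0$ in probability for each $r>0$.

Both converse statements use one construction.

**Lemma 6 (Rare observations).** Let Assumption 1 hold, fix $\theta^*$, and let $n_k\to\infty$ be integers. For each $k$, suppose there are a finite probability vector $(w_{kj})_j$, bounded Borel functions $h_{kj}\ge0$, and measures $q^{kj}\in\mathcal Q_{n_k}$ with
$$q^{kj}(h_{kj})\ge1,\qquad a_k:=n_k^{p-1}\sup_\theta\sum_jw_{kj}h_{kj}(\theta)^p\to0 .$$
Then there is a problem in $\mathcal M_p$ with $L=L_0$ such that, for infinitely many $k$, with probability at least $1/10$,
$$\inf_{\mathcal Q}F_{n_k}\le-2\quad\text{and}\quad L_{n_k}\ge-\tfrac12-5\max_jh_{kj}.$$

*Proof.* Pass to a subsequence, chosen recursively, along which $\sum_ka_k<\infty$, $\sum_k1/n_k\le1$, $n_k\sum_{l>k}1/n_l\to0$ and $B_k/\sqrt{n_k}\to0$. Here $B_k=\sum_{l<k}\sum_jn_l\sup h_{lj}$.

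Let $x=(k,j,\sigma)$ with probability $w_{kj}/(2n_k)$ for $\sigma=\pm1$, and call $k$ the level of $x$. With the remaining probability, let $x=0$. Define
$$\ell(\theta,0)=L_0(\theta),\qquad \ell(\theta,(k,j,\sigma))=L_0(\theta)+5\sigma n_kh_{kj}(\theta).$$
The loss is bounded on each level, and level $k$ contributes at most $5^pa_k$ to $\mathbb E|\ell-L_0|^p$. This proves uniform integrability. Symmetry gives $L=L_0$.

Consider the first $n_k$ observations.

* The probability that exactly one has level $k$, and that it has $\sigma=-1$, tends to $1/(2e)$.
* The probability that a higher level occurs tends to zero.
* The contribution of lower levels to $L_{n_k}-L_0$ has expected supremum norm at most $5B_k/\sqrt{n_k}$, which tends to zero.

So for large $k$, with probability at least $1/10$, some $j$ satisfies $|L_{n_k}-L_0+5h_{kj}|\le\frac12$ everywhere. This gives the lower bound on $L_{n_k}$. It also gives $F_{n_k}(q^{kj})\le1+\frac12-5+1\le-2$. ∎

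**(b) implies (a).** Suppose (a) fails. By (1) and monotonicity of $H_\alpha$, there are integers $n_k\to\infty$ and finite families in $\mathcal Q_{n_k}$ for which
$$\Phi(w)=\int G_w\,d\lambda,\qquad G_w=\Big(\sum_jw_jf_j^\alpha\Big)^{1/\alpha},$$
satisfies $\max_w\Phi(w)^\alpha\ge kn_k$. Take a maximizer $w$ in the simplex, and discard the members with zero weight.

Let $g_j=(f_j/G_w)^{\alpha-1}$ where $G_w>0$, and $g_j=0$ elsewhere. Each $g_j$ is bounded, because $f_j\le w_j^{-1/\alpha}G_w$. Also $\sum_jw_jg_j^p\le1$, because $(\alpha-1)p=\alpha$.

Dominated differentiation gives $\partial\Phi/\partial w_j=q^j(g_j)/\alpha$, and these derivatives are all equal at the maximizer. Since $\sum_jw_jq^j(g_j)=\Phi(w)$, it follows that $q^j(g_j)=\Phi(w)$ for every $j$.

Lemma 6 now applies to $h_{kj}=g_j/\Phi(w)$, since
$$a_k\le\big(n_k/\Phi(w)^\alpha\big)^{p-1}\le k^{1-p}.$$
In the resulting problem, $\inf F_n$ does not tend to $L(\theta^*)=0$ in probability.

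**The packing bound.** Suppose it fails. By (3), there are a ball $U$ with centre $\theta^*$, a $\delta>0$, and integers $n_k\to\infty$ with $N_\delta(n_k;\Theta\setminus U)\ge kn_k^{p-1}$. Take finite packings of at least this size, with uniform weights and $h_{kj}=\mathbf 1_{A_{kj}}/\delta$. Then $a_k\le1/(k\delta^p)$. On the events of Lemma 6, once $\eta_{n_k}\le1$,
$$-1\ge F_{n_k}(q_{n_k})\ge-\tfrac12-5\,q_{n_k}(\Theta\setminus U)/\delta .$$
So $q_{n_k}(\Theta\setminus U)\ge\delta/10$, and weak consistency fails. ∎

### A.5 Proof of Theorem 4

Let $\theta^*=0$ and let $U$ be the open unit ball. For $k\ge1$ put $\varphi_k(\theta)=(1-|\theta-3ke_1|)_+$, where $e_1$ is a unit vector. By Assumption 1, choose $q^k\in\mathcal Q$ with $q^k(\varphi_k)\ge\frac34$. Both examples have the form
$$\ell(\theta,x)=L_0(\theta)+10\sum_k\varphi_k(\theta)\zeta_k(x),\qquad \zeta_k\ge-1,\quad\mathbb E_\mu\zeta_k=0 .$$

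It suffices to find increasing integers $n_k\ge D(q^k)$ with the following property: with probability at least $\frac14$, the means over the first $n_k$ observations satisfy $\bar\zeta_k=-1$ and $\bar\zeta_l\le1$ for all $l$. Indeed, on that event
$$F_{n_k}(q^k)\le1+10\big(-\tfrac34+\tfrac14\big)+1=-3 .$$
Since $F_n(q)\ge-10\,q(\Theta\setminus U)$, this forces $q_{n_k}(\Theta\setminus U)\ge\frac15$ for large $k$.

(a) Let $\mathbb P(x=k)=w_k$, with the remaining mass at $0$, and let $\zeta_k=\mathbf 1\{x=k\}/w_k-1$. Given $w_1,\dots,w_{k-1}$, use the law of large numbers to choose $n_k$ so large that $\max_{l<k}\bar\zeta_l\le1$ with probability at least $\frac34$. Then put $w_k=2^{-k-2}/n_k$. The probability that a value $l\ge k$ occurs among $n_k$ observations is at most $n_k\sum_{l\ge k}w_l\le\frac14$. The required property follows, and $\mathbb E_\mu|\ell|\le21$.

(b) Take any increasing integers $n_k\ge\max\{1,D(q^k)\}$. Let $\mathcal X=\{-1,1\}^{\mathbb N}$ and $\zeta_k(x)=x(k)$. Let the coordinates be independent stationary symmetric Markov chains, the $k$-th changing sign with probability $1/(2n_k)$ at each step. Each chain is mixing in the sense of ergodic theory, so their product is mixing and hence ergodic. Chain $k$ equals $-1$ at all times $1,\dots,n_k$ with probability at least $\frac14$. ∎

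### A.6 Proofs of the corollaries

**Corollary 1.** Under either growth condition, $D(q)<\infty$ implies $q\ll\pi$. Splitting at $dq/d\pi=e^{\eta t}$ gives, for $q\in\mathcal Q_t$,
$$q(A)\le e^{\eta t}\pi(A)+t\sup_{u\ge e^{\eta t}}\frac{u}{f(u)}.$$
Under the first condition, the last term tends to zero as $t\to\infty$, for each $\eta>0$. Lemma 1(1) gives $\kappa_\delta(\Theta)\le\eta$, and so $\kappa_\delta(\Theta)=0$. Under the second condition, $u^\alpha\le C(1+f(u))$, so the choice $\rho=\pi$ gives $H_\alpha(t)\le C(1+t)$.

For necessity, Assumption 1 holds by taking $\varepsilon\pi+(1-\varepsilon)\pi(\cdot\mid B)$ for small balls $B$ and small $\varepsilon$. Partition $\Theta$ into $N$ sets $A_j$ of prior mass $1/N$, and let $q^j=\frac12\pi+\frac12\pi(\cdot\mid A_j)$. This shows that
$$N_{1/2}(t_N;\Theta)\ge N,\qquad t_N=f(\tfrac12)+\frac1Nf\Big(\frac{N+1}2\Big).$$
Under weak consistency, Theorem 2 forces $t_N/\log N\to\infty$. The packing bound of Theorem 3 forces $\liminf t_N/N^{1/(p-1)}>0$. Since $f$ is nondecreasing on $[1,\infty)$, these imply the two growth conditions. ∎

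**Corollary 2.** Assumption 5 is verified with $S=\Theta$ by a sieve argument. Fix $K$ and $\delta$. By Egorov's theorem, there are a set $E$ with $\mu(E^c)\le\delta/(4K)$ and a nondecreasing $0\le\omega(R)=o(R^2)$ such that $\Lambda_R\le e^{\omega(R)}$ on $E$ for all $R\in\mathbb N$.

Split each shell $\{R-1\le|\theta|<R\}$ into $O((Re^{\omega(R)}/\delta)^d)$ Borel cells of diameter at most $\frac\delta2e^{-\omega(R)}$, and let $\mathcal G$ be generated by the cells. Define $g$ by evaluating $\xi_K$ at one fixed point of each cell. Assumption 5(2) holds with $e=\delta/2+2K\mathbf 1_{E^c}$.

The Donsker–Varadhan inequality for $|\theta|^2/4$ gives $q(|\theta|^2)\le4t/c+2d$ on $\mathcal Q_t$. Hence each set of a packing contains a cell that meets a ball of radius $O(\sqrt t)$ around the origin. There are $e^{o(t)}$ such cells, so $\kappa_\delta(\mathcal G)=0$, and Theorem 1 applies.

For the converse, let $0<s\le\frac14$ and $R\ge0$. The box $[R+1,R+2]\times[0,1]^{d-1}$ contains $\lfloor1/(4s)\rfloor^d$ disjoint open cubes of side $4s$. If $m$ is the centre of one of them, then $q=N(m,s^2I)$ gives mass at least $2^{-d}$ to the concentric cube of side $2s$. Moreover,
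$$\mathrm{KL}(q\|\pi)\le\log\sup\frac{dq}{d\pi}=d\log\frac1s+\frac{|m|^2}{2(1-s^2)}\le d\log\frac1s+(R+2)^2+d. \tag{4}$$

At stage $k$, for $k$ large, take $R=2k$ and $s=e^{-aR^2}$. Let $t_k$ be the right side of (4). Then $t_k$ and the logarithm of the number of cubes both have order $k^2$. Choose $(1/s)$-Lipschitz functions $\varphi_j$ with values in $[0,1]$, equal to $1$ on the inner cubes and to $0$ off the outer ones. Lemma 4 applies, and its loss has $\Lambda_R\le1+2Me^{aR^2}$ for all $R$. ∎

**Corollary 3.** Let $\theta^*$ minimize the expected profile loss, and let $z^*(x)$ be the first minimizer of $\ell(\theta^*,x,\cdot)$. The function $\tilde L(\theta)=\mathbb E_\mu\ell(\theta,x,z^*(x))$ is bounded and continuous, and $\tilde L(\theta^*)=\mathbb E_\mu\ell^\circ(\theta^*,x)$.

Letting $q^z$ approach the point mass at $(z^*(x_i))_{i\le n}$ gives $\limsup_n\inf F_n\le q(\tilde L)$ almost surely, for each fixed $q$. By Assumption 1, $\limsup_n\inf F_n\le\tilde L(\theta^*)$ almost surely.

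On the other hand, $F_n(q,q^z)$ is at least the GVI objective for $\ell^\circ$ at $q$. Hence (2) holds for $\ell^\circ$, and the rest of Appendix A.2 applies. ∎

## B Examples

### B.1 Proof of Proposition 1

In this paragraph, assumptions are numbered as in [12]. The loss is continuous and at least $-1$. Its mean $L(\theta)=\theta^2$ is coercive and has a unique minimizer. The empirical loss attains the value $-1$ at $3k$ for any unobserved $k$. With the strong law of large numbers, this gives Assumption 1. Assumptions 2–4 are standard properties of normal laws and the KL divergence. Assumption 5 holds since $\pi\in\mathcal Q$ and $\pi(L)=1$. The minimizer of $q(L)+D(q)/n$ is $\bar q_n=N(0,1/(2n+1))$. Its density is below that of $\pi$ outside $[-1,1]$, which is Assumption 7. Finally,
$$\mathbb E\,|\bar q_n(L_n-L)|\le2\int_2^\infty(1+\theta^2)\,\bar q_n(d\theta)$$
is summable in $n$, which gives Assumption 6(B).

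Let $k_n=\lceil3\log_2n\rceil+1$. Then $\mathbb P(\max_{i\le n}x_i\ge k_n)\le n^{-2}$. So almost surely, for large $n$, $L_n=-1$ on $[3k_n-\frac12,3k_n+\frac12]$ and $L_n\le4n^3(1+\theta^2)$ everywhere.

The law $q=N(3k_n,1/n)$ puts mass at most $2e^{-n/8}$ outside this interval. By the Cauchy–Schwarz inequality, $q(L_n)\to-1$. Also $D(q)=O(\log^2n)$. Thus $F_n(q_n)\le-1+o(1)$.

Since $L_n\ge-1$ everywhere and $L_n\ge0$ on $(-\infty,2]$, one has $F_n(q_n)\ge-1+q_n((-\infty,2])$. The claim follows. ∎

### B.2 Proof of Proposition 2

All listed divergences are finite at $N(m,s^2I)$ for $s<1$, so Assumption 1 holds.

*First row.* The KL and Rényi divergences are at most $\log\sup dq/d\pi$, and the $\alpha$-divergence is bounded for $0<\alpha<1$. Fixing $R$ and letting $s\to0$ in (4) gives $\kappa_{2^{-d}}(\{|\theta|>R\})\ge1$ for every $R$.

*Second row, mixtures.* Replace each $q$ in that packing by $(\pi+q)/2$. The masses remain at least $2^{-d-1}$. The reverse KL divergence is at most $\log2$, and the KL divergence does not increase. Hence (a′) fails for the reverse KL divergence and for Jeffreys' divergence, which is the sum of the two.

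*Second row, mean field normals.* For means $m_i$ and standard deviations $s_i$, put $u_i=m_i/s_i$ and $v_i=\log s_i$. Then
$$\mathrm{KL}(\pi\|q)=\tfrac12\sum_i\big\{u_i^2+(e^{-2v_i}+2v_i-1)\big\}.$$
For either divergence and $t\ge1$, all members of $\mathcal Q_t$ therefore have $|u_i|,|v_i|\le2t$.

Suppose the coordinates $(u,v)$ of two members differ by at most $h\le1$. Then $|s_i'/s_i-1|\le2h$ and $|m_i-m_i'|/s_i\le5th$, so their total variation distance is $O(th)$. Thus $\mathcal Q_t$ has a total variation $\delta$-net whose size is polynomial in $t$. Lemma 1(1), with $\nu$ the sum of the net, gives (a).

*Third row.* The $\alpha$-divergence is covered by the proof of Corollary 1. The Fisher divergence is $4\int|\nabla u|^2d\pi$ with $u=\sqrt{dq/d\pi}$, and is taken to be infinite unless $u$ lies in the Gaussian Sobolev space.

Expand $u=\sum_kc_k\psi_k$ in orthonormal Hermite polynomials, indexed by $k\in\mathbb N_0^d$. On $\mathcal Q_t$, one has $\sum_kc_k^2=1$ and $\sum_k|k|c_k^2\le t/4$, where $|k|$ is the total degree. Split the expansion at degree $J$ and apply the Cauchy–Schwarz inequality to the low-degree part. This gives
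$$q(A)=\int_Au^2\,d\pi\le2\int_A\sum_{|k|\le J}\psi_k^2\,d\pi+\frac t{2J}.$$
With $J=\lceil t/\delta\rceil$, Lemma 1(1) yields $N_{2\delta}(t;\Theta)\le\frac2\delta\binom{J+d}d$. This is polynomial in $t$, so (a) holds for every family. ∎
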